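# A Sharp Threshold for Tunability of Linear Generative Priors in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A tunable generative prior is a nested family of models whose latent dimension is chosen at inversion time. Li and Hand showed that tuning does not help in noiseless Gaussian compressed sensing with linear priors, provided that the family reaches the ambient dimension $n$. We determine how far this extends to families that stop at a dimension $K\le n$. With $m$ measurements, the largest model is optimal for every spectrum if and only if $K>(n+m)/2$. For $K\ge m+2$, the largest factor by which tuning can reduce the expected error is, up to absolute constants,
$$1+\sqrt r+\frac mn\,r,\qquad r=\frac{n-K}{K-m}.$$
At $K=2m$ this factor has order $\sqrt{n/m}$, so tuning can give unbounded gains without noise or nonlinearity. We also determine, up to absolute constants, the largest advantage of the full model over a truncated one.

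## 1 Introduction

In compressed sensing one estimates a signal $x^\star\in\mathbb R^n$ from measurements $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Since many signals fit the data, a prior is needed, and a generative model can supply it [2]. Gunn et al. [7] proposed keeping a nested family of such models and choosing the latent dimension at inversion time. In their experiments an intermediate dimension often beats the largest one.

Li and Hand [9] examined this effect for a Gaussian signal, noiseless Gaussian measurements, and the linear priors obtained by truncating a singular value decomposition. They found that the expected error $E(k)$ of the $k$-dimensional prior satisfies $E(n)\le E(k)$ for every spectrum. They concluded that the observed gains come from something outside this model, such as nonlinearity.

The same error curve arises in principal component regression. Xu and Hsu [12] computed its proportional limit and showed there that $k=n$ beats the dimensions $k<m$. Wu and Xu [11] gave conditions under which the limiting curve decreases for $k>m$. Belkin, Hsu and Xu [1] found the finite-sample curve for isotropic features, which corresponds to a flat spectrum. The value $E(n)$ is also the mean squared error of the randomized SVD, which was bounded in [8] and analyzed sharply in the worst case in [6].

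The comparison in [9] requires the family to contain the exact law of the signal. Many families used in practice stop well short of the ambient dimension. For example, the first experiment in [7] uses latent dimensions up to $456$ with $n=1024$. Our goal is to find how large the top model must be for tuning to be useless, and how much tuning can gain when it is smaller. We answer the first question exactly and the second up to absolute constants, uniformly in all dimensions.

### 1.1 Methodology

We use the model of [9]. Let $G_n=U\Sigma V^\top\in\mathbb R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$. The $k$-dimensional prior is $\mathcal G_k=U_k\Sigma_k$, formed from the leading $k$ singular values and left singular vectors. We write
$$s_i=\sigma_i^2,\qquad S_k=\operatorname{diag}(s_1,\dots,s_k),\qquad T_k=\sum_{i>k}s_i,$$
and call $(s_i)$ the spectrum.

The signal is $x^\star=G_nz^\star$ with $z^\star\sim\mathcal N(0,I_n)$. The matrix $A$ is independent of $z^\star$ and has i.i.d. $\mathcal N(0,1)$ entries. The reconstruction and its expected error are
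$$\widehat x(k)=\mathcal G_k(A\mathcal G_k)^\dagger y,\qquad E(k)=\mathbb E\|\widehat x(k)-x^\star\|_2^2 .$$
We use two formulas from [9, Lemma 1 and Proposition 3]:
$$E(k)=\frac{m-1}{m-k-1}\,T_k\quad(1\le k\le m-2),\qquad E(m-1)=E(m)=\infty. \tag{1.1}$$

Now suppose that only $\mathcal G_1,\dots,\mathcal G_K$ are available. Taking suprema over all spectra, define
$$\operatorname{Gain}(K)=\sup\frac{E(K)}{\min_{k\le K}E(k)},\qquad \operatorname{Loss}(K)=\sup\frac{E(K)}{E(n)} .$$
Since $\widehat x(n)$ is the posterior mean of $x^\star$, we have $1\le\operatorname{Gain}(K)\le\operatorname{Loss}(K)$.

### 1.2 Main results

Our first result identifies the dimensions that can replace $n$ in the theorem of Li and Hand.

**Theorem 1 (Threshold for tunability).** *Let $3\le m<n$ and $2\le K\le n$.*

*(a) If $K>(n+m)/2$, then $E(K)\le E(k)$ for every $k\le K$ and every spectrum. The same conclusion holds for a given spectrum whenever $K\ge m+2$ and $T_K\le(K-m-1)s_K$.*

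*(b) If $K\le(n+m)/2$, then $E(K)>\min_{k\le K}E(k)$ for some spectrum. If also $K\ge m-1$, then each $k\in\{1,\dots,m-2\}$ is the unique minimizer of $E$ on $\{1,\dots,K\}$ for some spectrum.*

The second result gives the size of the effect. Here $\asymp$ denotes equality up to absolute constant factors.

**Theorem 2 (Largest gain and largest loss).** *Let $m\ge3$ and $m+2\le K<n$, and put $r=(n-K)/(K-m)$. Then*
$$\operatorname{Gain}(K)\asymp1+\sqrt r+\frac mn\,r,\qquad \operatorname{Loss}(K)\asymp1+\sqrt r+\frac m{n-m}\,r .$$

In this notation, Theorem 1 says that $\operatorname{Gain}(K)=1$ exactly when $r<1$. The terms linear in $r$ come from the flat spectrum and are bounded when $K\ge2m$. The term $\sqrt r$ comes from a spectrum with a gap after the $m$-th value. Most of the work lies in showing that no spectrum does worse.

The proofs use a monotonicity property. For a positive diagonal $k\times k$ matrix $S$ and a standard Gaussian $m\times k$ matrix $A$, where $k>m$, let
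$$L=SA^\top(ASA^\top)^{-1},\qquad V_m(S)=1+\mathbb E\|L\|_F^2. \tag{1.2}$$
The discarded variance $T_k$ enters $E(k)$ multiplied by $V_m(S_k)$.

**Theorem 3 (Monotonicity in the spectral ratios).** *Let $m\ge2$ and $k\ge m+2$. On the set $s_1\ge\dots\ge s_k>0$, the scale-invariant function $V_m(S_k)$ is nondecreasing in each of the ratios $s_1/s_2,\dots,s_{k-1}/s_k$.*

**Corollary 4.** *Let $n\ge m+2$. Then $E(m+1)=\infty$, and $E(k)$ is finite and nonincreasing for $m+2\le k\le n$.*

Theorem 2 of [9] asserts finiteness and monotonicity from $k=m+1$ onward. Corollary 4 corrects the endpoint and supplies a new proof. One is needed because the argument in [9] uses the claim, in its Lemma 7, that appending a column to a matrix of full row rank cannot lengthen an existing row of the pseudoinverse. Appending $(1,\frac13)^\top$ to $\operatorname{diag}(1,\frac13)$ changes the first row of the pseudoinverse from $(1,0)$ to $(\frac23,-1)$. Neither (1.1) nor the inequality $E(n)\le E(k)$ is affected.

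### 1.3 An explicit example

Take $n=100$ and $m=20$, as in the experiments of [9]. Let $s_3=\dots=s_{100}=1$, and send $s_1$ and then $s_2$ to infinity. By (1.1) and Lemmas 1 and 2 below,
$$E(2)=\tfrac{19}{17}\cdot98,\qquad E(k)\to\tfrac{19}{17}\Big(80+\frac{18(100-k)}{k-21}\Big)\quad(k\ge22).$$

| $k$ | 2 | 30 | 60 | 61 | 100 |
|---|---|---|---|---|---|
| Limiting $E(k)$ | 109.53 | 245.88 | 110.05 | 109.03 | 89.41 |

The two-dimensional prior beats every other prior of dimension at most $60=(n+m)/2$. By Theorem 1, no spectrum allows a smaller prior to beat dimension $61$.

### 1.4 Discussion

Full-model optimality survives the removal of fewer than $(n-m)/2$ dimensions, and no more. Beyond that point, the discarded coordinates act as measurement noise, and fitting them exactly can cost more than the larger model saves. Thus a benefit from tuning a family with $K\le(n+m)/2$ need not come from nonlinearity. This mechanism does not account for gains in families that reach $K=n$, such as normalizing flows.

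Our results concern expected errors under the unregularized rule of [9]. We do not determine the best constants in Theorem 2, and we do not prove high-probability versions.

### 1.5 Organization of the paper

Section 2.1 collects error formulas. Section 2.2 deduces Theorems 1 and 2 from intermediate results. Section 2.3 proves the monotonicity statements, and Sections 2.4 and 2.5 prove the upper bound on the loss. The appendix proves Lemmas 3, 4 and 5, which use nothing beyond Section 2.1.

### 1.6 Notation

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. When $K$ is fixed, we put $d=K-m$ and $N=n-K$, so that $r=N/d$.

We use the following standard fact [10]. A standard Gaussian $j\times k$ matrix $X$ with $j\le k$ factors as $\mathcal W^{1/2}Q^\top$. Here $Q$ is uniformly distributed among $k\times j$ matrices with orthonormal columns and is independent of $\mathcal W=XX^\top$. For each fixed unit vector $e$,
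$$1/(e^\top\mathcal W^{-1}e)\sim\chi^2_{k-j+1}. \tag{1.3}$$

## 2 Proof of the main theorems

### 2.1 Reduction to diagonal generators and error formulas

Since $AU$ and $A$ have the same law, we may assume $x^\star\sim\mathcal N(0,S_n)$. This subsection allows any $m\ge2$.

With $S$, $A$ and $L$ as in (1.2), define
$$\Pi=LA,\qquad C=S-\Pi S,\qquad B_m(S)=\mathbb E\operatorname{Tr}C .$$
For $x\sim\mathcal N(0,S)$, the conditional law of $x$ given $(A,Ax)$ has mean $\Pi x$ and covariance $C$. Hence $B_m(S)$ is the least mean squared error of any estimator of $x$. If the columns of $Y$ form an orthonormal basis of $\ker A$, and $s_1\ge\dots\ge s_k$ are the entries of $S$, then
$$C=Y(Y^\top S^{-1}Y)^{-1}Y^\top,\qquad \operatorname{Tr}C\ge\sum_{i=m+1}^ks_i. \tag{2.1}$$
Both statements hold because $S^{-1/2}CS^{-1/2}$ is the orthogonal projector onto $S^{-1/2}\ker A$, which has dimension $k-m$.

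The discarded coordinates of $x^\star$ contribute to $y$ an independent centered vector with covariance $T_kI$. Therefore
$$E(k)=B_m(S_k)+T_kV_m(S_k)\quad(m<k<n),\qquad E(n)=B_m(S_n). \tag{2.2}$$

The vector $L\xi$ minimizes $x^\top S^{-1}x$ subject to $Ax=\xi$. Single out a coordinate $i$, let $a$ be the $i$-th column of $A$, and use primes for the other coordinates. With $Z=(A'S'A'^\top)^{-1}$, the minimizer is
$$x_i=\frac{a^\top Z\xi}{s_i^{-1}+a^\top Za},\qquad x'=S'A'^\top Z(\xi-x_ia). \tag{2.3}$$
Thus $L$ moves monotonically along a line segment as $s_i$ runs from $0$ to $\infty$.

**Lemma 1.** *If $S$ has size $m+1$, then $V_m(S)=\infty$. If $S$ has size $m+d$ with $d\ge2$, then*
$$V_m(S)=1+\frac{\mathbb E\|\Pi\|_F^2}{d-1}<\infty. \tag{2.4}$$
*For $K\ge m+2$ and $\tau=T_K/(d-1)$, we have $E(K)\le\max\{1,\tau/s_K\}\,T_0$. For the flat spectrum $s_i\equiv1$,*
$$E(K)=n-m+\frac{mN}{d-1}. \tag{2.5}$$

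*Proof.* Write $A=\mathcal W^{1/2}Q^\top$ and $F=SQ(Q^\top SQ)^{-1}$. Then $L=F\mathcal W^{-1/2}$ and $\Pi=FQ^\top$. The matrix $F$ is bounded, is independent of $\mathcal W$, and satisfies $F^\top F\succeq I$. By (1.3), $\mathbb E\operatorname{Tr}\mathcal W^{-1}=\infty$ if $d=1$, and $\mathbb E\mathcal W^{-1}=I/(d-1)$ if $d\ge2$. This proves the claims about $V_m$.

Since $\Pi S=\Pi S\Pi^\top$, formulas (2.2) and (2.4) give
$$E(K)=T_0+\mathbb E\operatorname{Tr}\big[\Pi(\tau I-S_K)\Pi^\top\big].$$
The bound follows from $\tau I-S_K\preceq(\tau/s_K-1)S_K$ and $0\le\operatorname{Tr}(\Pi S_K\Pi^\top)\le T_0$. For the flat spectrum, $\Pi$ is an orthogonal projector of rank $m$, which gives (2.5). ∎

### 2.2 Proof of the main results

We need three more statements. The first removes the leading directions from the problem.

**Lemma 2.** *Let $K\ge m+2$ and $1\le k\le m-2$. Let $E^{(k)}$ be the error of the prior of dimension $K-k$ in the problem with $m-k$ measurements and spectrum $(s_{k+1},\dots,s_n)$. Then*
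$$\frac{E(K)}{E(k)}\le\frac{E^{(k)}}{T_k}.$$
*Equality holds in the iterated limit $s_1\to\infty,\ \dots,\ s_k\to\infty$, taken in this order.*

The reduced problem has the same $d$, $N$, $s_K$ and $T_K$ as the original one.

The second statement expresses $B_m$ and $V_m$ through spherical averages. Let $p=m+1$, and let $v$ be uniform on the unit sphere of $\mathbb R^p$. For a positive definite $p\times p$ matrix $W$, define
$$\beta(W)=\mathbb E_v\frac1{v^\top W^{-1}v},\qquad \gamma(W)=\frac{\mathrm d}{\mathrm du}\beta(W+uI)\Big|_{u=0}=\mathbb E_v\frac{v^\top W^{-2}v}{(v^\top W^{-1}v)^2}.$$
Both depend only on the eigenvalues of $W$, and $\beta$ is increasing in the semidefinite order.

**Lemma 3.** *Let $m\ge2$.*

*(a) We have $2\gamma(W)=\beta(W)\operatorname{Tr}W^{-1}-(p-2)$ and $\beta(W)\operatorname{Tr}W^{-1}\ge p$.*

*(b) If $W\succeq sI$ and $s,u>0$, then*
$$s\gamma(W)\le\beta(W),\qquad \sqrt{su}\,\gamma(W)\le\beta(W+uI)+(p-2)u .$$

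*(c) Let $S$ have size $k=m+d$ with $d\ge2$. Let $W=\Omega S\Omega^\top$, where $\Omega$ is standard Gaussian of size $p\times k$. Let $M=Q^\top SQ$, where $Q$ is a uniform $k\times p$ matrix with orthonormal columns. Then*
$$B_m(S)=\mathbb E\beta(W)=d\,\mathbb E\beta(M),\qquad V_m(S)=\mathbb E\gamma(W)=\frac{m-1+d\,\mathbb E\gamma(M)}{d-1}.$$

The third is the main estimate.

**Proposition 5.** *Under the assumptions of Theorem 2, every spectrum satisfies*
$$E(K)\lesssim\Big(1+\sqrt r+\frac m{n-m}\,r\Big)E(n).$$

*Proof of Theorem 1.* We first show that, for $m+2\le K<n$,
$$E(K)\le\max\Big\{1,\frac{T_K}{(d-1)s_K}\Big\}\min_{k\le K}E(k). \tag{2.6}$$
There are three regimes.

- For $k\le m-2$, apply Lemma 2, and then Lemma 1 in the reduced problem.
- For $k\in\{m-1,m,m+1\}$, the error $E(k)$ is infinite.
- For $m+2\le k\le K$, apply Corollary 4.

Part (a) holds for $K=n$ because $\widehat x(n)$ is the posterior mean. If $(n+m)/2<K<n$, then $1\le N\le d-1$, so $T_K\le Ns_K\le(d-1)s_K$. Thus (2.6) gives the rest of (a).

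For (b), note that $j\mapsto(m-1)(n-j)/(m-j-1)$ is strictly increasing for $j\le m-2$. By (1.1), the flat spectrum therefore settles the case $K\le m-2$.

Now let $K\ge m-1$. Fix $k\le m-2$ and set $s_{k+1}=\dots=s_n=1$. Then $E(k)$ does not depend on $s_1,\dots,s_k$, and $E(j)>E(k)$ for $k<j\le\min\{K,m+1\}$. For $j<k$ we have $E(j)\ge s_k>E(k)$ once $s_k$ is large.

It remains to treat $m+2\le j\le K$. Since $N\ge d$, formula (2.5) gives
$$E^{(k)}=n-m+\frac{(m-k)N}{d-1}>n-k=T_k .$$
By Lemma 2, there are arbitrarily large $s_1\ge\dots\ge s_k$ with $E(K)>E(k)$. Corollary 4 then gives $E(j)\ge E(K)>E(k)$. ∎

*Proof of Theorem 2.*

**Upper bounds.** Proposition 5 bounds the loss. If $n\ge2m$, then $m/(n-m)\le2m/n$, so it also gives the bound on the gain. If $n<2m$, then (2.6) gives $\operatorname{Gain}(K)\le1+2r\le1+4(m/n)r$.

**The flat example.** If $s_i\equiv1$, then $E(K)\ge mr$ by (2.5), while $E(n)=n-m$ and $E(1)\le2n$. Hence
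$$\operatorname{Gain}(K)\ge\frac{mr}{2n},\qquad\operatorname{Loss}(K)\ge\frac{mr}{n-m}.$$

**The gapped example.** It remains to prove $\operatorname{Gain}(K)\gtrsim\sqrt r$, and we may assume $N\ge d$. Take
$$s_{m-1}=s_m=N,\qquad s_{m+1}=\dots=s_n=1,$$
and apply Lemma 2 with $k=m-2$. Here $T_k=3N+d\le4N$. Also $E^{(k)}\ge NV_2(S^\circ)$ by (2.2), where $S^\circ=\operatorname{diag}(N,N,I_d)$. Consequently
$$\operatorname{Gain}(K)\ge V_2(S^\circ)/4.$$

For $S^\circ$, the matrix in Lemma 3(c) is $W=N\Omega_1\Omega_1^\top+\Omega_2\Omega_2^\top$, with independent Gaussian blocks of sizes $3\times2$ and $3\times d$. Let $w_1\ge w_2\ge w_3$ be its eigenvalues. Let $\varsigma$ be the smaller singular value of $\Omega_1$, and let $\nu$ be a unit vector orthogonal to its columns. Then
$$w_2\ge N\varsigma^2,\qquad w_3\le\|\Omega_2^\top\nu\|_2^2,$$
and the last variable is $\chi^2_d$ and independent of $\Omega_1$.

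A coordinate of a uniform unit vector in $\mathbb R^3$ is uniform on $[-1,1]$. Therefore
$$\beta(W)\operatorname{Tr}W^{-1}\ge\frac{\beta(W)}{w_3}\ge\int_0^1\frac{\mathrm dt}{t^2+w_3/w_2}\ge\frac\pi4\sqrt{\frac{w_2}{w_3}} .$$
Lemma 3 and Jensen's inequality now give
$$3V_2(S^\circ)\ge2V_2(S^\circ)+1=\mathbb E\big[\beta(W)\operatorname{Tr}W^{-1}\big]\ge\frac\pi4\,(\mathbb E\varsigma)\sqrt{N/d}.$$
Since $\mathbb E\varsigma$ is a positive absolute constant, the proof is complete. ∎

### 2.3 Monotonicity in the underdetermined regime

The proof of Theorem 3 uses an ordering of expected eigenvector overlaps.

**Lemma 4.** *Let $\alpha_1\ge\dots\ge\alpha_k$ and $\lambda_1\ge\dots\ge\lambda_k$. Let $O$ be a random orthogonal matrix whose density with respect to Haar measure is proportional to $\exp(\sum_{i,j}\alpha_i\lambda_jO_{ij}^2)$. Then, for each $q$, the quantity $\sum_{i\le q}\mathbb EO_{ij}^2$ is nonincreasing in $j$.*

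*Proof of Theorem 3.* Write $S=S_k$, and let $P$ project onto the first $q$ coordinates. Replacing $S$ by $e^{tP}S$ changes only the ratio $s_q/s_{q+1}$. It suffices to show that $V_m(e^{tP}S)$ has nonnegative derivative at $t=0$ for every ordered $S$.

Let $w_1>\dots>w_p$ be the squared singular values of $\Omega S^{1/2}$, which are almost surely distinct. Let $\phi_1,\dots,\phi_p$ be the corresponding right singular vectors. First-order perturbation gives $\frac{\mathrm d}{\mathrm dt}\log w_j=\|P\phi_j\|_2^2$ at $t=0$.

Each $w_j$ changes by a factor between $1$ and $e^t$, so $\gamma$ changes by a factor between $e^{-2|t|}$ and $e^{2|t|}$. We may therefore differentiate under the expectation in Lemma 3(c):
$$\frac{\mathrm d}{\mathrm dt}V_m(e^{tP}S)\Big|_{t=0}=\mathbb E\sum_{j=1}^pc_jf_j,\qquad c_j=w_j\frac{\partial\gamma}{\partial w_j},\quad f_j=\mathbb E\big[\|P\phi_j\|_2^2\,\big|\,w\big].$$

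The density of $\Omega S^{1/2}$ is proportional to $\exp(-\frac12\sum_jw_j\phi_j^\top S^{-1}\phi_j)$. Given $w$, the vectors $\phi_j$ thus have, up to signs, the law of the first $p$ columns of $O$ in Lemma 4, with
$$\alpha_i=-\frac1{2s_i},\qquad\lambda=(w_1,\dots,w_p,0,\dots,0).$$
Hence $f_1\ge\dots\ge f_p$.

Next put $\mu_j=w_j^{-1}/\sum_lw_l^{-1}$. By Lemma 3(a),
$$2\gamma+p-2=\mathbb E_v\Big(\sum_j\mu_jv_j^2\Big)^{-1}.$$
The right side is symmetric and convex in $\mu$, so it is Schur convex. Multiplying $w_1,\dots,w_j$ by a common factor greater than one preserves the order of the entries of $\mu$. It decreases the $j$ smallest entries and increases the others, so the new vector majorizes the old one. Thus $c_1+\dots+c_j\ge0$ for $j<p$. Scale invariance gives $c_1+\dots+c_p=0$. Summing by parts,
$$\sum_jc_jf_j=\sum_{j<p}(c_1+\dots+c_j)(f_j-f_{j+1})\ge0 .\qquad∎$$

*Proof of Corollary 4.* The claims about finiteness follow from (2.2) and Lemma 1.

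Let $k\ge m+3$, and decrease $s_k$ to zero. By (2.3), $L$ moves along a segment to the corresponding matrix for $S_{k-1}$, padded with a zero row. Both endpoints are square integrable. Dominated convergence and Theorem 3 therefore give $V_m(S_k)\le V_m(S_{k-1})$.

For a signal with covariance $S_k$, the posterior mean is at least as accurate as the reconstruction from $k-1$ coordinates. Hence
$$B_m(S_k)\le B_m(S_{k-1})+s_kV_m(S_{k-1}).$$
Substituting both inequalities in (2.2) gives $E(k)\le E(k-1)$. ∎

*Proof of Lemma 2.* We show that $E(K)\le\frac{m-1}{m-2}E^{(1)}$, with equality as $s_1\to\infty$. Iterating this statement produces the factor $\frac{m-1}{m-k-1}$, and (1.1) then gives the lemma.

Apply (2.3) with $S=S_K$ and $i=1$. As $s_1\to\infty$, the matrix $L$ tends to a limit $L_\infty$. The vector $L_\infty\xi=(x_1,x')$ minimizes $x'^\top S'^{-1}x'$ subject to $x_1a+A'x'=\xi$.

Let the columns of $R$ be an orthonormal basis of $a^\perp$, and put $g=A'^\top a/\|a\|_2$. Given $a$, the matrix $R^\top A'$ and the vector $g$ are independent and standard Gaussian. If $L'$ is the matrix (1.2) formed from $S'$ and $R^\top A'$, then
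$$x'=L'R^\top\xi,\qquad x_1=\frac{a^\top\xi/\|a\|_2-g^\top x'}{\|a\|_2}.$$
Take $\xi\sim\mathcal N(0,I_m)$ and use $\mathbb E\|a\|_2^{-2}=1/(m-2)$. This gives
$$1+\mathbb E\|L_\infty\|_F^2=\frac{m-1}{m-2}V_{m-1}(S').$$
By Theorem 3 and dominated convergence along the segment, $V_m(S)$ increases to this value.

Now take $\xi=Ah$ with $h\sim\mathcal N(0,S)$. The error $L_\infty Ah-h$ equals $(-g^\top e/\|a\|_2,\ e)$, where $e=L'R^\top A'h'-h'$. Its mean square is $\frac{m-1}{m-2}B_{m-1}(S')$ for every $s_1$. This bounds $B_m(S)$ from above, by optimality of the posterior mean. It is also the limit of $B_m(S)$, by Fatou's lemma applied to
$$B_m(S)\ge\mathbb E\|LA'h'-(0,h')\|_2^2.$$
Formula (2.2) completes the proof. ∎

### 2.4 Upper bound on the loss

Fix $S=S_K$, $s=s_K$ and $T=T_K$. Let $M$ be as in Lemma 3(c), so that $M\succeq sI$, and put $\bar\gamma=\mathbb E\gamma(M)$.

We first relate $B_m$ to an explicit function of the spectrum. Estimates of this type, with multiplicative error terms, appear in [4, 5].

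**Lemma 5.** *Let $j\ge2$, and let $\Lambda$ be a positive diagonal matrix of size at least $j+2$. Then $\kappa=B_j(\Lambda)/(j-1)$ satisfies*
$$j-1\le\sum_i\frac{\Lambda_{ii}}{\Lambda_{ii}+\kappa}\le j .$$

Define
$$\rho(t)=m-\sum_{i\le K}\frac{s_i}{s_i+t}=\sum_{i\le K}\frac t{s_i+t}-d .$$
This function is concave and increases from $-d$ to $m$ on $[0,\infty)$. Let $\ell$ solve $\rho(\ell)=2$, and put $D=\ell\rho'(\ell)$. Concavity gives
$$\rho(t)\le2+D(t/\ell-1). \tag{2.7}$$

**Lemma 6.** *If $T\ge2ms$, then $d\,\mathbb E\beta(M+\frac TdI)\le576\,E(n)$.*

**Lemma 7.** *We have $\displaystyle\bar\gamma\lesssim1+\frac md+m\sqrt{\frac\ell{Dds}}$.*

*Proof of Proposition 5.* By (2.2) and Lemma 3(c),
$$E(K)\le B_m(S)+\frac{2mT}d+2T\bar\gamma .$$
Monotonicity of $\beta$ gives $B_m(S)\le E(n)$. Also $E(n)\ge ds+T$ by (2.1), and $T\le Ns$. Therefore
$$T\le E(n),\qquad\frac{mT}d\le\frac{mr}{n-m}E(n),\qquad\frac T{ds}\le r. \tag{2.8}$$
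It remains to bound $T\bar\gamma$. Put $\kappa=E(n)/(m-1)$.

**Regime 1: $T\le2ms$.** Lemma 3(b) and (c) give
$$T\bar\gamma\le\frac T{ds}B_m(S)\le\min\{r,\,2m/d\}\,E(n).$$
This suffices if $r\le1$. If $r>1$, then $n-m<2N$, so $2m/d\le4mr/(n-m)$.

**Regime 2: $2ms<T\le8\kappa$.** Apply Lemma 3(b) with $u=T/d$, followed by Lemma 6:
$$\sqrt{sT/d}\;\bar\gamma\le\frac{576E(n)+(m-1)T}d\le\frac{584E(n)}d.$$
By (2.8), $T\bar\gamma\le584\sqrt r\,E(n)$.

**Regime 3: $T>2ms$ and $T>8\kappa$.** Here $\kappa\ge T/(m-1)>s$. Lemma 5, applied to $S_n$, gives
$$\rho(\kappa)\ge\sum_{i>K}\frac{s_i}{s_i+\kappa}\ge\frac T{2\kappa}>2+\frac T{4\kappa}.$$
With (2.7), this yields $\ell/D\le4\kappa^2/T$. Lemma 7 then gives
$$T\bar\gamma\lesssim T+\frac{mT}d+m\kappa\sqrt{\frac T{ds}},$$
and (2.8) bounds each term as required. ∎

### 2.5 Auxiliary lemmas for the upper bound

*Proof of Lemma 6.* By Lemma 3(c), $E(n)=\mathbb E\beta(W+\widetilde W)$, where the independent matrices $W$ and $\widetilde W$ come from the first $K$ and the last $N$ coordinates. Since $N\ge T/s\ge2m$, the matrix $\widetilde W$ is almost surely invertible. Its law is orthogonally invariant. We may therefore replace $W=\mathcal W^{1/2}M\mathcal W^{1/2}$ by $W'=M^{1/2}\mathcal WM^{1/2}$, which has the same eigenvalues.

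Let $u=T/d$, condition on $M$ and $v$, and split $v=v_1+v_2$ with
$$v_1=M(M+uI)^{-1}v,\qquad v_2=u(M+uI)^{-1}v.$$
Then $v_1^\top M^{-1}v_1+\|v_2\|_2^2/u=v^\top(M+uI)^{-1}v$. The identity $v^\top H^{-1}v=\max_x(2v^\top x-x^\top Hx)$ gives
$$v^\top(W'+\widetilde W)^{-1}v\le v_1^\top W'^{-1}v_1+v_2^\top\widetilde W^{-1}v_2=\frac{v_1^\top M^{-1}v_1}{X_1}+\frac{\|v_2\|_2^2}{X_2},$$
where $X_1$ and $X_2$ are independent.

By (1.3), $X_1\sim\chi^2_d$. By the Schur complement formula, $X_2$ has the law of $g^\top\widetilde Cg$. Here $\widetilde C$ is the matrix $C$ for the last $N$ variances, and $g$ is an independent standard Gaussian vector. By (2.1), $\operatorname{Tr}\widetilde C\ge T-ms\ge du/2$.

A nonnegative Gaussian quadratic form $X$ satisfies $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality thus gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$. So with probability at least $1/144$ we have both $X_1\ge d/2$ and $X_2\ge du/4$. On that event,
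$$v^\top(W'+\widetilde W)^{-1}v\le\frac4d\,v^\top(M+uI)^{-1}v.$$
Taking reciprocals and expectations proves the lemma. ∎

*Proof of Lemma 7.* Put $u=\ell/(d+1)$ and $\theta=\ell/d$. We first show that
$$B_m(S+uI)\le(m-1)\ell. \tag{2.9}$$
Let $\kappa=B_m(S+uI)/(m-1)$. Lemma 5 gives $\sum_{i\le K}\kappa/(s_i+u+\kappa)\le d+1$. On the other hand,
$$\sum_{i\le K}\frac\ell{s_i+u+\ell}\ge\frac\ell{\ell+u}\sum_{i\le K}\frac\ell{s_i+\ell}=\frac{d+1}{d+2}\,(d+2)=d+1 .$$
Hence $\kappa\le\ell$, which is (2.9).

Set $\eta=\beta(M+uI)/(p\theta)$. By (2.9) and Lemma 3(c), $\mathbb E\eta\le1$. Since $\theta/2\le u\le\theta$, Lemma 3(b) gives
$$\gamma(M)\le p\sqrt{2\theta/s}\,(\eta+1). \tag{2.10}$$
Taking expectations proves the lemma when $D\le8$.

Assume now that $D>8$. From $D=\sum_{i\le K}s_i\ell/(s_i+\ell)^2$ we get
$$\frac s{s+\ell}(d+2)\le D\le d+2, \tag{2.11}$$
so $d\ge7$. The kernel of a Gaussian $(d-1)\times K$ matrix is a uniform subspace of dimension $p$. By (2.1), it follows that $\mathbb E\operatorname{Tr}M^{-1}=B_{d-1}(S^{-1})$. Write this number as $(d-2)/t$.

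Lemma 5, with $j=d-1$ and $\Lambda=S^{-1}$, gives $\sum_{i\le K}t/(s_i+t)\ge d-2$, that is, $\rho(t)\ge-2$. By (2.7), $t\ge\ell(1-4/D)$. Therefore $\zeta=\theta\operatorname{Tr}M^{-1}$ satisfies
$$\mathbb E\zeta\le(1-4/D)^{-1}\le1+8/D.$$

Lemma 3(a) gives $\eta\zeta\ge\beta(M)\operatorname{Tr}M^{-1}/p\ge1$. Thus $\delta=\eta+\zeta-2$ is nonnegative, and $\mathbb E\delta\le8/D$. We bound $\gamma(M)$ in terms of $\delta$.

- If $\delta\le1$, then $\eta\zeta\le(1+\delta/2)^2\le1+2\delta$, and Lemma 3(a) gives $\gamma(M)\le1+p\delta$.
- If $\delta>1$, then $\eta+1\le4\delta$, and (2.10) gives $\gamma(M)\le4p\delta\sqrt{2\theta/s}$.

Together these yield
$$\bar\gamma\le1+\frac{8p}D\big(1+4\sqrt{2\theta/s}\big).$$
By (2.11), $1/D\le1/d+\theta/s$. So either $1/D\le2/d$, or $1/D\le2\theta/s$ and hence $1/D\le\sqrt{2\theta/(Ds)}$. Since also $D^{-1}\sqrt{\theta/s}\le\sqrt{\theta/(Ds)}$, the lemma follows. ∎

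## Appendix A. Proofs of auxiliary results

### A.1 Spherical averages

*Proof of Lemma 3.* (a) The function $\log(x^\top W^{-1}x)-\log\|x\|_2^2$ is homogeneous of degree zero, so its Laplacian averages to zero on the unit sphere. At a unit vector $v$, this Laplacian equals
$$\frac{2\operatorname{Tr}W^{-1}}{v^\top W^{-1}v}-\frac{4v^\top W^{-2}v}{(v^\top W^{-1}v)^2}-2(p-2).$$
This proves the identity. The inequality is Jensen's.

(b) Let $w\ge s$ be the least eigenvalue of $W$. Since $wW^{-2}\preceq W^{-1}$, we have $w\gamma(W)\le\beta(W)$.

Let $h(t)=\beta(W+tI)$. By (a), $2h'(t)\ge h(t)/(w+t)-(p-2)$. Equivalently,
$$\Big(\frac{h(t)}{\sqrt{w+t}}\Big)'\ge-\frac{p-2}{2\sqrt{w+t}} .$$
Integrate over $[0,u]$ and use $\sqrt{w+u}\,(\sqrt{w+u}-\sqrt w)\le u$. We obtain
$$h(u)+(p-2)u\ge\sqrt{\frac{w+u}w}\,h(0)\ge\sqrt{w(w+u)}\,\gamma(W)\ge\sqrt{su}\,\gamma(W).$$

(c) The law of $W$ is orthogonally invariant, so we may take $v=e_1$ inside expectations. Let $g^\top$ be the first row of $\Omega$, and let $A$ consist of the other rows. Block inversion gives
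$$\frac1{(W^{-1})_{11}}=g^\top Cg,\qquad\frac{W^{-1}e_1}{(W^{-1})_{11}}=\begin{pmatrix}1\\-L^\top g\end{pmatrix}.$$
Hence $\mathbb E\beta(W)=B_m(S)$ and $\mathbb E\gamma(W)=V_m(S)$.

Writing $\Omega=\mathcal W^{1/2}Q^\top$ shows that $W$ has the same eigenvalues as $M^{1/2}\mathcal WM^{1/2}$. By (1.3), $\mathbb E\beta(W)=d\,\mathbb E\beta(M)$.

Apply the identity $B_m(S)=d\,\mathbb E\beta(M)$ to $S+uI$ and differentiate at $u=0$. The derivatives of both integrands are bounded in terms of $S$. By (2.1), the derivative of $C$ is $CS^{-2}C=(I-\Pi)(I-\Pi)^\top$. Using (2.4), we get
$$d\,\mathbb E\gamma(M)=k-2m+\mathbb E\|\Pi\|_F^2=(d-1)V_m(S)-(m-1).\qquad∎$$

### A.2 Ordering of eigenvector overlaps

We use the one-particle case of the eigenvector moment flow of Bourgade and Yau [3, Theorems 2.3 and 3.1], with time rescaled. Let $X(t)$ be a symmetric matrix Brownian motion whose entries have variance $t$ off the diagonal and $2t$ on it. Suppose that $X(0)$ has distinct eigenvalues. Then the eigenvalues $\lambda_1(t)>\dots>\lambda_k(t)$ almost surely never collide.

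Let $o_j(t)$ be the corresponding unit eigenvectors. For a fixed vector $e$, the conditional means $f_j(t)=\mathbb E[\langle e,o_j(t)\rangle^2\mid\lambda(\cdot)]$ satisfy
$$f_j'=\sum_{l\ne j}a_{jl}(f_l-f_j),\qquad a_{jl}=(\lambda_j(t)-\lambda_l(t))^{-2}. \tag{A.1}$$

*Proof of Lemma 4.* By continuity we may assume that the $\alpha_i$ are distinct. Take $X(0)=\operatorname{diag}(\alpha)$. The density of $X(1/2)$ at $X$ is proportional to $\exp(\operatorname{Tr}(X(0)X)-\frac12\operatorname{Tr}X^2)$. Given its eigenvalues, its eigenvector matrix therefore has the law in the lemma, up to column signs.

Sum (A.1) over $e=e_1,\dots,e_q$. The resulting solution starts from $f_j(0)=\mathbf 1_{\{j\le q\}}$, so the differences $\delta_j=f_j-f_{j+1}$ are initially nonnegative. Subtracting consecutive equations gives
$$\delta_j'=\sum_{i<j}\delta_i\sum_{l\le i}(a_{jl}-a_{j+1,l})+\sum_{i>j}\delta_i\sum_{l>i}(a_{j+1,l}-a_{jl})-\delta_j\Big(\sum_{l>j}a_{jl}+\sum_{l\le j}a_{j+1,l}\Big).$$
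Because the eigenvalues are ordered, the coefficient of each $\delta_i$ with $i\ne j$ is nonnegative. A linear system with continuous coefficients and nonnegative off-diagonal entries preserves the nonnegative orthant. Hence $\delta_j(1/2)\ge0$.

Averaging over eigenvalue paths with a given endpoint proves the lemma for almost every $\lambda$. Continuity gives it for every $\lambda$. ∎

### A.3 The error of the posterior mean

*Proof of Lemma 5.* Rename $j$ as $m$ and $\Lambda$ as $S$, of size $k=m+d$. By continuity we may assume that the numbers $t_i=1/s_i$ are distinct. Put
$$c_i=\mathbb EC_{ii},\qquad J_{ij}=\mathbb E[C_{ii}C_{jj}+C_{ij}^2].$$
We claim that
$$c_i-c_j=(t_j-t_i)J_{ij},\qquad J_{ij}\ge c_ic_j. \tag{A.2}$$

This is clear for $i=j$, so let $i\ne j$. Let $A_2$ consist of columns $i$ and $j$ of $A$, and let $W_0$ be the contribution of the other columns to $ASA^\top$. By the Woodbury identity, the $\{i,j\}$ block of $C$ is
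$$(\operatorname{diag}(t_i,t_j)+H)^{-1},\qquad H=A_2^\top W_0^{-1}A_2.$$
The law of $H$ is orthogonally invariant. We may thus write $H=R_\varphi\operatorname{diag}(h_1,h_2)R_\varphi^\top$, where $R_\varphi$ is rotation by a uniform angle independent of $(h_1,h_2)$. Differentiating the inverse gives
$$\partial_\varphi C_{ij}=C_{ii}-C_{jj}+(t_i-t_j)(C_{ii}C_{jj}+C_{ij}^2).$$
The left side averages to zero, which proves the identity in (A.2).

For the inequality, let $a_l=\sqrt{t_i+h_l}$ and $b_l=\sqrt{t_j+h_l}$. Then
$$C_{ii}=\frac{b_2^2\cos^2\varphi+b_1^2\sin^2\varphi}{a_1^2b_2^2\cos^2\varphi+a_2^2b_1^2\sin^2\varphi}.$$
For $a,b>0$, the mean of $\cos^2\varphi/(a^2\cos^2\varphi+b^2\sin^2\varphi)$ is $1/(a(a+b))$. The averages of $C_{ii}$ and $C_{jj}$ over $\varphi$ are therefore
$$\bar c_i=\frac\omega{a_1a_2},\qquad\bar c_j=\frac\omega{b_1b_2},\qquad\text{where }\omega=\frac{a_1b_1+a_2b_2}{a_1b_2+a_2b_1}.$$
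Expanding and using $b_l^2-a_l^2=t_j-t_i$, we find
$$(b_1b_2-a_1a_2)(a_1b_2+a_2b_1)=(t_j-t_i)(a_1b_1+a_2b_2).$$
Thus $1/\bar c_j-1/\bar c_i=t_j-t_i$, or $\bar c_i-\bar c_j=(t_j-t_i)\bar c_i\bar c_j$. Comparison with the identity in (A.2) gives $J_{ij}=\mathbb E[\bar c_i\bar c_j]$. The same relation shows that $\bar c_j$ is an increasing function of $\bar c_i$. Their covariance is therefore nonnegative, which proves (A.2).

By (2.1), $\operatorname{Tr}(S^{-1}C)=d$ and $CS^{-1}C=C$. Hence $\sum_jt_jJ_{ij}=(d+1)c_i$. Summing the identity in (A.2) over $j$, with $B=B_m(S)$, gives
$$(m-1)c_i=B-t_i\sum_jJ_{ij}\le B-t_ic_iB .$$
Equivalently, $c_i\le s_i\kappa/(s_i+\kappa)$. Summing over $i$ and using $\sum_ic_i=(m-1)\kappa$ gives the lower bound in the lemma. Multiplying by $t_i$, summing, and using $\sum_it_ic_i=d$ gives the upper bound. ∎
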